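# Learning Diffusion Models under the Manifold Hypothesis in Polynomial Time: Dimension-Free Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models appear to find low-dimensional structure during training, but little is known about how long this takes. Huang et al. proved that an infinitely wide conservative two-layer network, trained on the population loss by annealed Langevin dynamics, converges to the denoiser of a distribution on a smooth $k$-dimensional manifold in $\mathbb R^d$. Their theorem gives no rate and treats $d$ as fixed. We prove a polynomial-time guarantee for the same network and loss under a different training schedule. After one large gradient step and a resampling of the biases, stochastic gradient descent reaches excess risk $O(\varepsilon)$ at any noise variance $h$, using $O(h^{-k-6}\varepsilon^{-6})$ neurons, steps and samples. These counts and their constants do not depend on $d$, and the manifold may span $\mathbb R^d$. In contrast, the annealed schedule needs time exponential in $d$ even on a circle. From $n$ samples, our trained networks give a discrete diffusion sampler with Wasserstein-2 error $O(n^{-2/(k+2)})$ on connected manifolds with $k\ge3$. This improves the exponent $1/(k+6)$ of Huang et al. and removes their subspace and representability assumptions.

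## 1 Introduction

A diffusion model is trained to remove Gaussian noise from data, and it generates samples by applying the learned denoiser repeatedly [2]. Its success in high dimension is commonly attributed to the manifold hypothesis, under which the data lie on a set of dimension $k$ far below the ambient dimension $d$. Statistical theory supports this view: minimizers of the empirical denoising loss attain rates whose exponents involve $k$ and not $d$ [3–8]. These results assume that the minimizer has been found.

Huang et al. [1] studied the training process itself. Their Dimensional Collapse theorem shows that annealed mean-field Langevin dynamics drives a conservative two-layer network to the population denoiser. For small noise variance $h$, this denoiser is within $O(h)$ of the projection onto the manifold. The theorem requires infinite width and population gradients, gives no bound on the training time, and controls the projection only when $h\lesssim1/d$. From it they derive a Wasserstein-2 rate $(\log n/n)^{1/(k+6)}$. That step assumes an available subspace of bounded dimension containing the manifold, and a random-feature representation of the residual score. This leaves the following question:

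*Can gradient training of a finite network learn the denoiser of a curved manifold in polynomial time, with no cost in width, steps or samples from the ambient dimension?*

We show that it can. We keep the network, the loss and the frozen output coefficients of [1], and we change the training schedule. The paper makes three contributions.

- **Convergence Guarantees.** Excess risk $O(\varepsilon)$ and alignment risk $O(\varepsilon+h^2)$ are reached with $O(h^{-k-6}\varepsilon^{-6})$ neurons, steps and samples, uniformly in $d$ (Theorem 4.3). The main new tool is a polynomial-norm representation of the denoiser in the features created by one gradient step (Lemma 4.2).
- **Lower Bounds.** With fixed hyperparameters, the schedule of [1] makes no progress on a circle for time $\exp(\Omega(d^{3/2}))$. Networks whose weight directions remain isotropic need parameters of superpolynomial size (Proposition 4.4).
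- **Generalization Guarantees.** Training on $n$ samples gives population excess risk $O(h^{1-k/2}/n)$ (Theorem 4.5). On connected manifolds with $k\ge3$, it gives a sampler with Wasserstein-2 error $O(n^{-2/(k+2)})$ (Theorem 4.6). The total cost is $d\cdot n^{O(1)}$, with an absolute exponent.

## 2 Related Work

**Statistical Theory of Diffusion Models.** Near-minimax Wasserstein-1 rates are known on subspaces [3] and manifolds [4–7], and [8] treats general low-dimensional laws. Boffi et al. [9] analyze shallow networks on subspace data. All of these works study empirical risk minimizers. For densities smoother than Lipschitz, the Wasserstein-1 rates of [4–7] are faster than ours, but they come with no training guarantee. Divol [10] determined the minimax Wasserstein rates on manifolds. Chen and Slepčev [11] study the projection of noised data onto the manifold, which is also what the last step of our sampler approximates.

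**Training Dynamics of Generative Models.** Neural tangent analyses cover gradient descent [12] and stochastic gradient descent (SGD) [13] for score networks linearized at their random initialization. Shah et al. [14] treat certain Gaussian mixtures. Gatmiry et al. [15] learn Gaussian-smoothed laws on sets of small covering number by piecewise polynomial regression. They need no smoothness, their running time is quasi-polynomial, and they ask whether gradient-trained networks can learn such scores. We know of no earlier polynomial bound, uniform in $d$, for gradient training of a two-layer denoiser on general smooth manifolds.

**Feature Learning and Approximation.** Our schedule follows Damian et al. [16], who use one large step with weight decay and then resample the biases; see also [17]. The second phase uses the lazy scaling of [18]. The targets in [16, 17] depend on finitely many directions, whereas a manifold denoiser can depend on all of them. To handle this we localize the anisotropic Taylor truncation of Cohen, DeVore and Schwab [19]. The idea that high-dimensional noise barely interacts with the manifold, so that the posterior localizes, is central to [5]. Proposition 4.4(b) adapts the polynomial barrier for random features [20, 21].

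## 3 A Two-Phase Framework for Denoiser Learning

### 3.1 Preliminaries

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. Balls $B(y,\rho)$ are open. A $\rho$-net is a maximal $\rho$-separated set. We write $\mathrm i=\sqrt{-1}$.

**Data distribution.** The data have density $p_0$ on a compact smooth embedded manifold $\mathcal M\subset B(0,R)\subset\mathbb R^d$ without boundary, where $\dim\mathcal M=k\ge1$ and $R\ge1$. We write $\mathsf T_y$ for the orthogonal projector onto the tangent space at $y$, and $\mathcal H(y)=\Delta_{\mathcal M}y$ for the trace of the second fundamental form. The map $\Pi:\mathbb R^d\to\mathcal M$ is any measurable nearest-point selection.

**Diffusion process.** Let $\mu$ be a law on $\mathcal M$, let $h\in(0,1)$, and put $\alpha=\sqrt{1-h}$. For independent $X_0\sim\mu$ and $Z\sim\mathcal N(0,I_d)$, set
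$$Y=\alpha X_0,\qquad X=Y+\sqrt h\,Z,\qquad D_h^\mu(x)=\mathbb E[Y\mid X=x].$$
The density $p_h^\mu$ of $X$ has score $(D^\mu_h(x)-x)/h$.

**Score matching objective.** A map $P$ incurs the loss $\mathcal L=\frac12\|P(X)-Y\|^2$. Following [1], its excess risk and alignment risk are
$$J_h^\mu(P)=\tfrac12\mathbb E\|P(X)-D_h^\mu(X)\|^2,\qquad F^\mu_h(P)=\tfrac12\mathbb E\|P(X)-\Pi(X)\|^2 .$$
We drop the superscript when $\mu=p_0$.

### 3.2 Manifold Hypothesis and Denoising Geometry

**Manifold hypothesis.** We assume that there are $r_0\in(0,1]$ and $L<\infty$ such that every $y\in\mathcal M$ has a chart $\Phi_y:\{v\in\mathbb R^k:\|v\|<r_0\}\to\mathcal M$ with these properties:

- $\Phi_y(0)=y$, and the image contains $\mathcal M\cap B(y,r_0/2)$;
- $\frac12\|v-v'\|\le\|\Phi_y(v)-\Phi_y(v')\|\le2\|v-v'\|$;
- all partial derivatives of orders $1,\dots,10k$ have Euclidean norm at most $L$.

We also assume $p_0\in C^2$, $0<p_{\min}\le p_0\le p_{\max}$ and $\|\nabla_{\mathcal M}p_0\|\le L$. Constants $c,C,C_0,C_1,\dots$ depend only on $(k,R,r_0,L,p_{\min},p_{\max})$.

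Every pair $(\mathcal M,p_0)$ allowed in [1] satisfies these conditions for some $r_0$ and $L$. They do not confine $\mathcal M$ to a small subspace. For even $d$, the curve $s\mapsto(2^{-j}\cos js,\,2^{-j}\sin js)_{j\le d/2}$ spans $\mathbb R^d$ and satisfies them uniformly in $d$.

For $y,y'\in\mathcal M$ and $\rho\le1$, the charts give
$$c\rho^k\le p_0(B(y,\rho))\le C\rho^k,\qquad\|(I-\mathsf T_y)(y'-y)\|\le C\|y'-y\|^2,\qquad\|\mathcal H\|\le C.\tag{1}$$
In particular, a $\rho$-net of $\mathcal M$ has at most $C\rho^{-k}$ points.

**Proposition 3.1.** *For every $d$ and every $0<h\le1/2$, we have $\mathbb E\|D_h(X)-\Pi(X)\|^2\le Ch^2$.*

**Implications.** When $hd$ is large, the noisy point lies at distance about $\sqrt{hd}$ from $\mathcal M$, far outside the tube used in [1]. Proposition 3.1 shows that denoising still identifies the projection there.

### 3.3 The Training Procedure

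We use the conservative network of [1] at finite width:
$$P(x)=\frac1m\sum_{j=1}^ma_jw_j\,\sigma(w_j^\top x+b_j),\qquad\sigma=\operatorname{erf},\qquad a_j=\pm A\ \text{ frozen}.\tag{2}$$
Fix an accuracy $\varepsilon\in(0,1/2]$ and a ratio $\varkappa\in[0,1]$ of the learning rates for weights and biases. With $C_1$, and then $C_2$, sufficiently large, set
$$
\begin{gathered}
\Theta=\frac1{h\varepsilon},\qquad\ell=C_1\log\Theta,\qquad\gamma=\frac{\ell^{13}}{\sqrt h},\qquad\beta=\gamma\ell^2,\\
m=2\lceil h^{-k}\Theta^6\rceil,\qquad T=\lceil(1+\varkappa d)m\rceil,\qquad\sigma_0=\frac{\alpha}{(dm)^2},\qquad A=C_2(dm)^{13},\\
\eta_0=\frac{\sqrt\pi\,m\gamma}{4\alpha^2R^2A\sigma_0},\qquad\eta=\frac{\varepsilon}{(1+\varkappa d)\gamma^2\ell^3}.
\end{gathered}
$$

> **Algorithm 1: Two-Phase Denoiser Training** (with sample access to $\mu$)
>
> 1. For $j\le m/2$, draw $g_j\sim\mathcal N(0,I_d)$. Initialize $(a_j,w_j,b_j)=(A,\sigma_0g_j,0)$, and initialize its twin $j+m/2$ at $(-A,-\sigma_0g_j,0)$.
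> 2. **Phase 1 (Feature Alignment).** Draw $m$ independent pairs $(Y,Z)$. Let $\widehat{\mathcal L}$ be the average loss over the $2m$ inputs $Y\pm\sqrt hZ$. Set $w_j\leftarrow-\eta_0\nabla_{w_j}\widehat{\mathcal L}$ for all $j$. Give each pair of twins a common bias, drawn independently from $\mathcal N(0,\beta^2)$.
> 3. **Phase 2 (Refinement).** For $T$ steps, draw a fresh $(X,Y)$ and update
> $$w_j\leftarrow w_j-\varkappa\,\eta mA^{-2}\,\nabla_{w_j}\mathcal L,\qquad b_j\leftarrow b_j-\eta mA^{-2}\,\partial_{b_j}\mathcal L .$$
> 4. Average the parameters over iterates $0,\dots,T-1$. Return $\widehat P$, the resulting network followed by projection onto the closed ball of radius $R$.

The Phase-1 update is a gradient step with weight decay $1/\eta_0$. The final clipping is also used in [1]. The hyperparameters use the class constants, but no other knowledge of $\mathcal M$.

## 4 Theoretical Analysis

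We analyze optimization, generalization and sampling in turn. Appendix A contains the proofs.

### 4.1 Dimensional Collapse in Polynomial Time

Phase 1 moves each weight close to $\gamma Sg_j$, where $S=R^{-2}\mathbb E_\mu[X_0X_0^\top]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S$, whose sum is at most one. Write $y_i$ for coordinates in an orthonormal eigenbasis. We call $\mu$ *admissible at level $h$* if, for all $z\in\mathcal M$, all $y,y'\in\operatorname{supp}\mu$ and all $i$,
$$\mu\big(B(z,\tfrac12\sqrt h)\big)\ge\frac{h^{k/2}}{C_0},\qquad|y_i|\le C_0\lambda_i^{5/12},\qquad|y_i-y_i'|\le C_0\lambda_i^{5/12}\big(\|y-y'\|+\sqrt h\big).\tag{3}$$
The last two conditions say that directions which Phase 1 amplifies weakly have little effect on the geometry. They hold automatically for $p_0$ and for the empirical law $\widehat\mu$ of $n\ge2$ independent samples from $p_0$.

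**Lemma 4.1 (Spectral Alignment).** *Every law on $\mathcal M$ satisfies $\lambda_i\le Ci^{-20}$. There are constants $C_0$ and $C_3\ge2$ such that $p_0$ is admissible at every level, and such that, with probability at least $1-n^{-2}$, $\widehat\mu$ is admissible at every level $h$ with $nh^{k/2}\ge C_3\log n$.*

The next lemma replaces the representability assumption of [1] by a consequence of the geometry.

**Lemma 4.2 (Representation in the Learned Features).** *Let $\mu$ be admissible at level $h$, and let $\bar w=\gamma Sg$ with $g\sim\mathcal N(0,I_d)$. There is $f:\mathbb R^d\to\mathbb C$ such that $\widetilde D(x)=\mathbb E_g[f(g)\,\bar w\,e^{\mathrm i\bar w^\top x}]$ is real, and*
$$\|\widetilde D-D_h^\mu\|^2_{L^2(p_h^\mu)}\le\varepsilon,\qquad\|f(g)\|_{L^4}\le Ch^{-k/2}\Theta^{7/5}.$$

The proof localizes in only $O(\ell^{3/4})$ leading directions, which costs a subpolynomial factor. It treats all other directions by a Taylor expansion whose degree in each coordinate decreases with the eigenvalue.

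**Theorem 4.3 (Dimension-Free Collapse).** *Let $h\in(0,1)$, $\varepsilon\in(0,1/2]$ and $\varkappa\in[0,1]$. If $\mu$ is admissible at level $h$, then the output of Algorithm 1 satisfies*
$$\mathbb E\,J_h^\mu(\widehat P)\le C\varepsilon .$$
*For $\mu=p_0$ and $h\le1/2$, it also satisfies*
$$\mathbb E\,F_h(\widehat P)\le C(\varepsilon+h^2).$$
*If $\varkappa\le1/d$, the width, the number of steps and the number of samples are each at most $Ch^{-k-6}\varepsilon^{-6}$.*

Taking $\varepsilon=h^2$ gives, after $O(h^{-k-18})$ steps, the $O(h)$ alignment error that [1] obtains in the limit of infinite time. With equal learning rates ($\varkappa=1$), the numbers of steps and samples gain one factor of $d$. The following proposition explains why the schedule has to change and why features have to be learned.

**Proposition 4.4 (Two Obstructions).** *Let $p_0$ be uniform on the unit circle in the first two coordinates of $\mathbb R^d$, where $d\ge16$, and fix $h\in(0,1)$. The risk $J_h(0)>0$ of the zero map does not depend on $d$.*

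*(a) Let $P_{q_s}$ be the network at time $s$ of the flow in [1], with output scale $A$, initialization scale $\sigma_0$ and temperature $\lambda(s)=(1+\log(1+s)/\Gamma)^{-1/3}$. Put $\kappa=4A\sigma_0/\sqrt{hd}$. Then*
$$J_h(P_{q_s})\ge J_h(0)-4\kappa\qquad\text{whenever}\qquad\log(1+s)\le\Gamma\big((2\kappa)^{-3}-1\big).$$

*(b) For every integer $q\ge1$ there are $\varepsilon_q,c_q>0$, depending only on $q$ and $h$, with the following property. If a network (2), with any width and any real $a_j$, has $J_h(P)\le\varepsilon_q$ and $\|(w_{j,1},w_{j,2})\|\le d^{-1/4}\|w_j\|$ for all $j$, then $\frac1m\sum_j|a_j|\|w_j\|\ge c_qd^{q/4}$.*

For fixed $A,\sigma_0,\Gamma$, part (a) gives a stall of length $\exp(\Omega(d^{3/2}))$. Polynomially many isotropic directions satisfy the condition in (b) with probability tending to one. A method that keeps such directions therefore cannot succeed with width and parameter sizes polynomial in $d$ and $1/\varepsilon$. In Algorithm 1 both are polynomial, and the proof bounds its risk before clipping on an event of probability $1-C\varepsilon$.

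### 4.2 Generalization from a Finite Dataset

We now run Algorithm 1 with $\mu=\widehat\mu$. This is multi-pass SGD on the dataset, with fresh noise at each step.

**Theorem 4.5 (Generalization).** *Suppose $h\le1/2$, $nh^{k/2}\ge C_3\log n$ and $\varepsilon\le n^{-4}$. Then the population risks satisfy*
$$\mathbb E\,J_h(\widehat P)\le\frac{Ch^{1-k/2}}n,\qquad\mathbb E\,F_h(\widehat P)\le C\Big(h^2+\frac{h^{1-k/2}}n\Big).$$

Thus $O(h^{-1-k/2})$ clean samples suffice for $O(h)$ alignment. No population gradient is used.

### 4.3 End-to-End Sampling Guarantee

Put $N=n^2\lceil n^{2/(k+2)}\rceil$, $t_j=j/n^2$ and $h_j=1/(1+t_j)$. For $1\le j\le N$, train $\widehat P_j$ on $\widehat\mu$ at level $h_j$, with $\varepsilon=n^{-5}$ and $\varkappa=1/d$. We sample by the Euler scheme for the reverse diffusion in stochastic-localization coordinates [22]. With independent standard Gaussians $Z_j$ and $\xi_1=Z_0/n$, iterate
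$$x_j=\frac{\xi_j}{\sqrt{t_j(1+t_j)}},\qquad\xi_{j+1}=\xi_j+\frac{\widehat P_j(x_j)}{n^2\sqrt{1-h_j}}+\frac{Z_j}n.\tag{4}$$
Let $p_{\rm gen}$ be the law of $\widehat P_N(x_N)$ given the trained networks. By Weyl's law, the $j$-th nonzero Laplace–Beltrami eigenvalue of $\mathcal M$ is at least $c_Wj^{2/k}$ for some $c_W>0$. The constant below may also depend on $c_W$.

**Theorem 4.6 (End-to-end sampling guarantee).** *If $\mathcal M$ is connected, then*
$$\big(\mathbb E\,W_2^2(p_0,p_{\rm gen})\big)^{1/2}\le C\begin{cases}n^{-2/(k+2)},&k\ge3,\\ \sqrt{\log n/n},&k=2,\\ n^{-1/2},&k=1.\end{cases}$$
*For disconnected $\mathcal M$, the bound holds with an added term $Cn^{-1/4}$. Training and sampling use at most $Cd\,n^{73}$ scalar operations, counting each Gaussian draw and each evaluation of $\sigma$ or $\sigma'$ as one.*

At every fixed confidence level, each of these rates is faster than the rate $(\log n/n)^{1/(k+6)}$ of [1]. For $k\ge3$, the exponent $2/(k+2)$ is the minimax exponent for Lipschitz densities [10]. Every noise level uses a gradient-trained network, so no separate high-noise estimator is needed.

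## 5 Conclusion

A finite conservative two-layer network learns the denoiser of a smooth manifold in polynomially many gradient steps. The width, step count and sample size do not depend on the ambient dimension, and the trained networks give an end-to-end sampling guarantee without a subspace assumption. The constants are large and the computational exponents are not optimized. Feature learning occurs only in the first step, and uniformity in $d$ uses bounds on $10k$ derivatives of the charts. Whether bounded reach alone suffices remains open.

## References

1. W. Huang, A. Han, M. Bai, H. Zhou, Q. Zhang, T. Suzuki, K. Fukumizu. Provably learning diffusion models under the manifold hypothesis: Collapse and refine. arXiv:2605.20235.
2. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
3. K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
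4. R. Tang, Y. Yang. Adaptivity of diffusion models to manifold structures. AISTATS, 2024.
5. I. Azangulov, G. Deligiannidis, J. Rousseau. Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.
6. G. Fu, T. Suzuki, W. S. Lee, A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
7. Z. Zhang, K. Huang, T. Zhao, M. Wang, M. Chen. Diffusion model for manifold data: Score decomposition, curvature, and statistical complexity. arXiv:2603.20645.
8. S. Chakraborty, Q. Berthet, P. L. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
9. N. M. Boffi, A. Jacot, S. Tu, I. Ziemann. Shallow diffusion networks provably learn hidden low-dimensional structure. arXiv:2410.11275.
10. V. Divol. Measure estimation on manifolds: an optimal transport approach. Probab. Theory Related Fields, 2022.
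11. L. Chen, D. Slepčev. Learning the projection onto the data support: Distribution learning that avoids memorization. arXiv:2611.28234.
12. Y. Han, M. Razaviyayn, R. Xu. Neural network-based score estimation in diffusion models: Optimization and generalization. ICLR, 2024.
13. S. Strasman, S. Surendran, S. Le Corff. Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775.
14. K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. NeurIPS, 2023.
15. K. Gatmiry, J. Kelner, H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.
16. A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
17. J. Ba, M. A. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
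18. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
19. A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. Anal. Appl., 2011.
20. G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
21. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.
22. A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
23. A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.
24. E. P. Hsu. *Stochastic Analysis on Manifolds*. AMS, 2002.
25. L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. Probab. Theory Related Fields, 2019.
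26. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM COCV, 2018.

## A Proofs of Main Results

### A.1 Proof of Proposition 3.1

Let $\Xi$ be the sum of the Euclidean Lipschitz constants on $\mathcal M$ of $y\mapsto\langle Z,y\rangle$ and $y\mapsto\mathsf T_yZ$. We claim that $\|\Xi\|_{L^8}\le C$.

Take the charts $\Phi$ centered at an $r_0/4$-net. There are at most $C$ of them. For $f=\langle Z,\Phi\rangle$, every derivative of order at most three is, at each point, a centered Gaussian of variance at most $C$. The Sobolev embedding $W^{3,p}\subset C^2$ with $p=k+8$ gives $\mathbb E\|f\|_{C^2}^p\le C$. Moreover,
$$\mathsf T_{\Phi}Z=D\Phi\,(D\Phi^\top D\Phi)^{-1}\nabla f,\qquad D\Phi^\top D\Phi\succeq I/4.$$
So on each chart, both maps have supremum and Lipschitz constant at most $C\|f\|_{C^2}$. Points closer than $r_0/4$ share a chart, and the supremum bounds handle all other pairs. This proves the claim.

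Write $y=X_0$, $\hat y=\Pi(X)$ and $e=X-y=\sqrt hZ-(1-\alpha)y$, and note that $1-\alpha\le h$. The inequality $\|X-\hat y\|\le\|X-y\|$ gives $\|\hat y-y\|^2\le2\langle e,\hat y-y\rangle$. Hence
$$\|\Pi(X)-X_0\|\le2(\sqrt h\,\Xi+hR).\tag{5}$$
Optimality of $\hat y$ gives $\mathsf T_{\hat y}(X-\hat y)=0$, so $\hat y-y=\mathsf T_{\hat y}e+(I-\mathsf T_{\hat y})(\hat y-y)$. By (1) and (5),
$$\|\Pi(X)-X_0-\sqrt h\,\mathsf T_{X_0}Z\|\le Ch(1+\Xi)^2.\tag{6}$$
Both (5) and (6) hold for any law of $X_0$ on $\mathcal M$.

Green's formula gives $\int_{\mathcal M}\nabla_{\mathcal M}\varphi=-\int_{\mathcal M}\varphi\,\mathcal H$. Apply it to $\varphi(y)=p_0(y)e^{-\|x-\alpha y\|^2/(2h)}$ and divide by $\int\varphi$. This yields
$$\sqrt h\,\mathbb E[\mathsf T_{X_0}Z\mid X]=-\frac h\alpha\,\mathbb E[(\nabla_{\mathcal M}\log p_0+\mathcal H)(X_0)\mid X].$$
The right side has norm at most $Ch$. Conditioning (6) on $X$ therefore gives $\|\Pi(X)-\mathbb E[X_0\mid X]\|_{L^2}\le Ch$. Finally, $\|D_h(X)-\mathbb E[X_0\mid X]\|\le hR$. ∎

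### A.2 Proof of Lemma 4.1

*Eigenvalue decay.* For $\rho\le r_0/2$, take the charts centered at a $\rho$-net. Their derivatives at $0$ of orders $0,\dots,10k-1$ span a space of dimension at most $C\rho^{-k}$. By Taylor's formula, all of $\mathcal M$ lies within $C\rho^{10k}$ of this space. The min–max principle gives $\lambda_i\le C\rho^{20k}$ for $i>C\rho^{-k}$. Hence $\lambda_i\le Ci^{-20}$.

*Mass of balls.* Consider the condition
$$\mu(B(y,\rho))\ge c\rho^k\qquad\text{for all }y\in\mathcal M,\ \rho_*\le\rho\le1.\tag{7}$$
It holds for $p_0$ with $\rho_*=0$.

For $\widehat\mu$, take $\rho_*=C(\log n/n)^{1/k}$ with $C$ large. At each dyadic radius in $[\rho_*/4,1]$, take the balls of that radius around a net. There are $O(n)$ such balls $B$ in total, and Chernoff's bound gives $\mathbb P(\widehat\mu(B)<p_0(B)/2)\le e^{-np_0(B)/8}$. Every ball in (7) contains one of them with at least a quarter of its radius. Thus (7) holds with probability at least $1-n^{-2}$. For large $C_3$ we have $\rho_*\le\sqrt h/2$, which gives the first part of (3).

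*Eigenfunctions.* Assume (7) and put $f(y)=y_i$, so that $\|f\|_{L^2(\mu)}=R\sqrt{\lambda_i}$. If $\lambda_i=0$, then $f$ vanishes on the support and there is nothing to prove.

Otherwise fix $y\in\mathcal M$ and $\rho\le r_0/8$. Let $Q$ be the Taylor polynomial of $f\circ\Phi_y$ at $0$ of degree $10k-1$. Let $M=\max_{\|v\|\le\rho}|Q(v)|$, attained at $v_*$. By scaling and equivalence of norms on polynomials, $\|\nabla Q\|\le CM/\rho$ on the ball of radius $2\rho$. Hence $|Q|\ge M/2$ on $B(v_*,c\rho)$ for some $c\le1$.

The image of this ball contains $\mathcal M\cap B(\Phi_y(v_*),c\rho/2)$, and there $|f|\ge M/2-C\rho^{10k}$. If $c\rho/2\ge\rho_*$, then (7) gives $M\le C(\rho^{-k/2}\sqrt{\lambda_i}+\rho^{10k})$. Choosing $\rho=(r_0/8)\lambda_i^{1/(21k)}$, we obtain
$$|f(y)|+\|\nabla_{\mathcal M}f(y)\|\le CM/\rho\le C\lambda_i^{9/21}\le C\lambda_i^{5/12}.$$
Integrating along charts for nearby pairs, and using the supremum for distant pairs, proves the remaining parts of (3).

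The requirement $c\rho/2\ge\rho_*$ can fail only for $\widehat\mu$, and only if $\lambda_i\le C(\log n/n)^{21}$. In that case every atom satisfies
$$|y_i|\le R\sqrt{n\lambda_i}\le C\lambda_i^{5/12}n^{1/2}(\log n/n)^{7/4}\le C\lambda_i^{5/12}/n.$$
Since $\sqrt h\ge h^{k/2}\ge1/n$, (3) follows again. ∎

### A.3 Proof of Lemma 4.2

Except in the last inequality of Step 3, the constants in this proof do not depend on $C_1$. We have $\ell\ge C_1\log2$ and $1/h\le e^{\ell/C_1}$, and we take $C_1$ as large as needed.

**Step 1: Scales.** Discard the coordinates with $\lambda_i=0$, on which neither the denoiser nor the features depend. Divide all points by $\sqrt h$. Within this proof, then, $X=Y+Z$, and $Y$ has law $\tilde\mu$ with support $K=\alpha h^{-1/2}\operatorname{supp}\mu$. Define
$$V(x)=\log\int e^{\langle x,y\rangle-\|y\|^2/2}\,\tilde\mu(dy),\qquad\text{so that}\qquad D_h^\mu(x)=\sqrt h\,(\nabla V)(x/\sqrt h).$$
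For $y,y'\in K$, condition (3) and Lemma 4.1 give
$$|y_i|\le C\lambda_i^{5/12}h^{-1/2},\qquad|y_i-y_i'|\le C\lambda_i^{5/12}(\|y-y'\|+1),\qquad\sum_i\lambda_i^{1/12}\le C.\tag{8}$$

Set
$$\theta=\ell^{-15},\qquad\tau=\ell^{13},\qquad\delta=\Theta^{-1/2}\ell^{-45},\qquad I=\{i:\lambda_i\ge\theta\},\qquad r=|I|,$$
and write $S_Ix=(\lambda_ix_i)_{i\in I}$. Then $\log(1/\delta)\le\ell/32$. The decay $\lambda_i\le Ci^{-20}$ gives
$$r+\sum_{i\notin I}(\lambda_i/\theta)^{1/6}\le C\theta^{-1/20}=C\ell^{3/4}.\tag{9}$$
By (8), there is a constant $\theta_0>0$ such that $\sum_{\lambda_i<\theta_0}|y_i-y_i'|\le\frac12(\|y-y'\|+1)$. Since $\theta\le\theta_0$, it follows that
$$\|y-y'\|\le C(\|S_I(y-y')\|+1)\qquad(y,y'\in K).\tag{10}$$

Define radii $\rho_i$ and ratios $q_i\le1/e$ by
$$(\rho_i,q_i)=\begin{cases}\big(\ell/(\tau\lambda_i),\ \ell^{-1/2}\big),&i\in I,\\[2pt]\big(\ell^{3/2}(\theta/\lambda_i)^{1/3},\ \ell^{-1/2}(\lambda_i/\theta)^{1/4}\big),&i\notin I.\end{cases}$$
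For $i\notin I$ we have $\tau\lambda_i\rho_i=\ell^{-1/2}(\lambda_i/\theta)^{2/3}$. Direct substitution and (9) show that
$$\rho_i\le\ell^{-2}\lambda_i^{-1/3},\qquad\sum_{i\notin I}(\tau\lambda_i\rho_i)^2\le1,\qquad\frac{\sqrt\ell}{\tau\lambda_i\rho_i}\le q_i^{-8/3},\qquad q_i\rho_i\ge\frac1\tau.\tag{11}$$
For a power series $\Psi=\sum_\nu\Psi_\nu z^\nu$, put $\|\Psi\|_\rho=\sum_\nu|\Psi_\nu|\rho^\nu$. This norm is submultiplicative.

**Step 2: Local expansions.** Let $y^1,\dots,y^N$ be a $1$-net of $K$, so that $N\le Ch^{-k/2}$. Define $V_j$ like $V$, with the integral restricted to $B(y^j,\ell)$. Let
$$\Omega=\bigcup_jB(S_Iy^j,3\sqrt\ell)\subset\mathbb R^I.$$
For $u\in\Omega$, let $j=j(u)$ be the first index whose ball contains $u$. Define $x^u$ by $S_Ix^u=u$ and $x_i^u=y_i^j$ for $i\notin I$.

We have $\|x^u-y^j\|\le3\sqrt\ell/\theta$ and $K\subset B(0,R/\sqrt h)$. Also $\tilde\mu(B(y^j,\ell))\ge h^{k/2}/C_0$ by (3). Together these give $|V_j(x^u)|\le C\ell^{16}/h$. For a tilted probability measure $\mu_u$ on $K\cap B(y^j,\ell)$,
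$$V_j(x^u+z)=V_j(x^u)+\langle z,y^j\rangle+\log\int e^{\langle z,y-y^j\rangle}\mu_u(dy).$$
By (8) and (11),
$$\|\langle z,y^j\rangle\|_\rho\le Ch^{-1/2},\qquad\|\langle z,y-y^j\rangle\|_\rho\le C\ell^{-2}(\ell+1)\le\tfrac14.$$
The integral is therefore within $e^{1/4}-1<1/2$ of $1$ in this norm, and its logarithm has norm at most $\log2$.

Let $\Upsilon(z)=\exp(-\frac{\tau^2}2\sum_{i\notin I}\lambda_i^2z_i^2)$. By (11), $\|1/\Upsilon\|_\rho\le e^{1/2}$. Thus
$$\Psi_u(z):=\frac{V_j(x^u+z)}{\Upsilon(z)}\qquad\text{satisfies}\qquad\|\Psi_u\|_\rho\le M:=\frac{C\ell^{16}}h.$$
Let $Q_u$ retain the monomials of $\Psi_u$ with $q^\nu\ge\delta$. These have degree $|\nu|\le\log(1/\delta)\le\ell/32$. With $\varphi$ the density of $\mathcal N(0,\tau^{-2}I_r)$, define the real functions
$$H_u(x)=(\Upsilon Q_u)(x-x^u),\qquad G(x)=\int_\Omega\varphi(S_Ix-u)H_u(x)\,du.$$

**Step 3: Feature norm.** With $z=x-x^u$, the integrand defining $G$ equals $(\tau/\sqrt{2\pi})^re^{-\tau^2\|Sz\|^2/2}Q_u(z)$. The probabilists' Hermite polynomials satisfy
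$$\mathbb E_g[\mathrm{He}_\nu(g)e^{\mathrm i\tau\langle Sg,z\rangle}]=(\mathrm i\tau\lambda)^\nu z^\nu e^{-\tau^2\|Sz\|^2/2}.$$
Hence $G(x)=\mathbb E_g[f_0(g)e^{\mathrm i\tau\langle Sg,x\rangle}]$, where
$$f_0(g)=\Big(\frac\tau{\sqrt{2\pi}}\Big)^r\int_\Omega e^{-\mathrm i\tau\langle Sg,x^u\rangle}\sum_{q^\nu\ge\delta}\frac{\Psi_{u,\nu}}{(\mathrm i\tau\lambda)^\nu}\,\mathrm{He}_\nu(g)\,du.$$
For retained indices, Gaussian hypercontractivity gives $\|\mathrm{He}_\nu\|_{L^4}\le3^{|\nu|/2}\sqrt{\nu!}\le\ell^{|\nu|/2}$. By the third bound in (11), the inner sum has $L^4$ norm at most $M\delta^{-8/3}$. Also $\operatorname{vol}\Omega\le N(6\sqrt\ell)^r$.

Take $f=\mathrm ihf_0$. Since $\gamma=\tau/\sqrt h$, this gives $\widetilde D(x)=\sqrt h\,(\nabla G)(x/\sqrt h)$, and
$$\|f\|_{L^4}\le hN(6\tau\sqrt\ell)^rM\delta^{-8/3}\le h^{-k/2}\Theta^{4/3}e^{C\ell^{3/4}\log\ell}\le Ch^{-k/2}\Theta^{7/5}.$$

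**Step 4: A global error bound.** It remains to show that $h\,\mathbb E\|\nabla(G-V)(X)\|^2\le\varepsilon$. Put $H_u=0$ for $u\notin\Omega$, so that
$$(G-V)(x)=\int_{\mathbb R^I}\varphi(S_Ix-u)(H_u-V)(x)\,du.$$
Let $Z'\sim\mathcal N(0,I_r)$ be independent of everything else, and set $u=S_IX-Z'/\tau$. Differentiating the last display and applying Jensen's inequality gives
$$\mathbb E\|\nabla(G-V)(X)\|^2\le\mathbb E\Delta^2,\qquad\Delta=\|\nabla(H_u-V)(X)\|+\tau\|Z'\|\,|(H_u-V)(X)|,$$
where the gradient in $\Delta$ is taken at fixed $u$. Define
$$W^2=\|Z'\|^2+\|S_IZ\|^2+\sum_{i\notin I}(\lambda_i/\theta)^{1/6}Z_i^2,\qquad\omega=\max\{1,W/\sqrt\ell\}.$$
The weights of this Gaussian quadratic form lie in $[0,1]$, and by (9) their sum is at most $C\ell^{3/4}$. Therefore
$$\mathbb Ee^{W^2/4}\le e^{C\ell^{3/4}},\qquad\mathbb P(W^2>\ell)\le e^{-\ell/5}.\tag{12}$$

We have $\|S_IY-u\|\le2W$. So $W^2\le\ell$ implies $u\in\Omega$. Whenever $u\in\Omega$, inequality (10) gives
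$$\|Y-y^{j(u)}\|\le C\omega\sqrt\ell.\tag{13}$$
In that case put $z=X-x^u$. For $i\in I$ we have $z_i=Z_i'/(\tau\lambda_i)$. For $i\notin I$ we have
$$|z_i|\le\|Y-y^{j(u)}\|+|Z_i|\le C\omega\sqrt\ell\,(\theta/\lambda_i)^{1/12}.$$
In both cases $|z_i|\le\omega q_i\rho_i$. Using $\Upsilon\le1$, $\|\nabla\Upsilon\|\le\tau\theta\le1$ and the last bound in (11), we obtain
$$|\Upsilon z^\nu|+\|\nabla(\Upsilon z^\nu)\|\le(2+\tau|\nu|)\,\omega^{|\nu|}q^\nu\rho^\nu.\tag{14}$$
Summing over the retained indices gives
$$|H_u(X)|+\|\nabla H_u(X)\|\le\tau\ell M\omega^{\ell/32}\le\tau\ell Me^{W^2/32}.$$
Moreover $\|\nabla V\|\le R/\sqrt h$, and (8) gives $|V(X)|\le Ch^{-1}(1+\sum_i\lambda_i^{5/12}|Z_i|)$. With (12), these bounds imply
$$\mathbb E\Delta^4\le h^{-4}e^{C\ell^{3/4}}.\tag{15}$$

**Step 5: Posterior localization.** Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $\varpi=\mathbb P(\|Y'-Y\|>\ell/2\mid X,Y)$. Partition $K$ into cells $K_j\subset B(y^j,1)$. Let $p_j$ be the subprobability density of $X$ on $\{Y\in K_j\}$. Then
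$$\mathbb P(Y\in K_j,\,Y'\in K_l)=\int\frac{p_jp_l}{\sum_ip_i}\le\int\min\{p_j,p_l\}.$$
Suppose that $K_j$ and $K_l$ contain points more than $\ell/2$ apart. The hyperplane bisecting $y^j$ and $y^l$ is then at distance at least $\ell/5$ from both cells, so the last integral is at most $2e^{-\ell^2/50}$. Hence $\mathbb E\varpi\le2N^2e^{-\ell^2/50}\le e^{-\ell}$. By Markov's inequality and (12), the event $\{W^2\le\ell,\ \varpi\le\delta\}$ has probability at least $1-2e^{-\ell/5}$.

On this event $u\in\Omega$ and $\omega=1$. Write $j=j(u)$. By (13), the posterior mass outside $B(y^j,\ell)$ is at most $\delta$. Therefore, at $X$,
$$|V-V_j|\le2\delta,\qquad\|\nabla(V-V_j)\|\le2\delta R/\sqrt h.$$
A discarded index has $q^\nu<\delta$ and $|\nu|\le\log(1/q^\nu)$, so $(2+\tau|\nu|)q^\nu\le\tau\ell\delta$. Summing (14) over these indices gives
$$|H_u-V_j|+\|\nabla(H_u-V_j)\|\le\tau\ell\delta M.$$
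Thus $\Delta\le C\ell^{44}\delta/h$ on the event.

By (15) and Cauchy–Schwarz, its complement contributes at most $h^{-2}e^{C\ell^{3/4}-\ell/10}\le e^{-\ell/16}\le\delta^2$ to $\mathbb E\Delta^2$. Consequently,
$$h\,\mathbb E\Delta^2\le C\ell^{88}\delta^2/h=C\varepsilon/\ell^2\le\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 4.3

Write $D=D_h^\mu$ and $p=p_h^\mu$. Since $m\le4\Theta^{k+6}$, taking $C_1$ large ensures that
$$(dm)^{28}e^{-d\ell/8}\le m^{28}e^{-\ell/8}\le\varepsilon.\tag{16}$$

**Step 1: The first gradient step.** The twins cancel, so $P=0$ at initialization. Writing $\widehat{\mathbb E}$ for the batch average,
$$-\nabla_{w_j}\widehat{\mathcal L}=\frac{a_j}m\,\widehat{\mathbb E}\big[Y\sigma(w_j^\top X)+\langle Y,w_j\rangle\,\sigma'(w_j^\top X)X\big].$$
The bracket is odd in $w_j$. Twins therefore receive equal weights, and $P=0$ also holds after Phase 1.

We have $\sigma'(0)=2/\sqrt\pi$, $|\sigma(s)-\sigma'(0)s|\le|s|^3$ and $|\sigma'(s)-\sigma'(0)|\le2s^2$. The paired noise gives $\widehat{\mathbb E}[YX^\top]=\alpha^2R^2\widehat S$, where $\widehat S=R^{-2}\widehat{\mathbb E}[X_0X_0^\top]$. The new weight is thus
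$$w_j=\gamma\widehat Sg_j+e_j,\qquad\|e_j\|\le C\gamma\alpha^{-1}\sigma_0^2\|g_j\|^3\,\widehat{\mathbb E}\|X\|^3.$$
By the choice of $\sigma_0$, $\|e_j\|_{L^8}\le C\gamma m^{-4}$.

The matrix $\widehat S$ averages $m$ independent matrices of Frobenius norm at most one. Hence $\mathbb E\|\widehat S-S\|_F^2\le1/m$, and the bounded-differences inequality gives $\mathbb E\|\widehat S-S\|_F^8\le Cm^{-4}$. With $\bar w_j=\gamma Sg_j$, shared by twins, we get
$$\|w_j-\bar w_j\|_{L^8}\le C\gamma m^{-1/2},\qquad\|\bar w_j\|_{L^8}\le C\gamma.\tag{17}$$
If $\|S'\|_F\le1$, then $\mathbb Ee^{\|S'g\|^2/4}\le2$. By Markov's inequality and a union bound, the event $\mathcal G_1=\{\max_j\|w_j\|\le2\gamma\sqrt\ell\}$ has probability at least $1-C\varepsilon$.

**Step 2: A finite comparator.** Take $f$ from Lemma 4.2, and let $\varphi_\beta$ be the density of $\mathcal N(0,\beta^2)$. Define
$$\phi(g,b)=\frac{e^{1/4}}2\,\frac{\operatorname{Re}(f(g)e^{-\mathrm ib})}{\varphi_\beta(b)}\mathbf 1_{\{|b|\le\beta\}},\qquad\chi_{w,b}(x)=w\,\sigma'(w^\top x+b).$$
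Then $|\phi|\le4\beta|f|$, so
$$\|\phi\|_{L^4}^2/m\le C\beta^2\Theta^{-16/5}.\tag{18}$$

The identity $\int\sigma'(s+b)e^{-\mathrm ib}\,db=2e^{-1/4}e^{\mathrm is}$ shows that
$$\big|\mathbb E_b[\phi\,\sigma'(s+b)]-\operatorname{Re}(fe^{\mathrm is})\big|\le C|f|\big(\mathbf 1_{\{|s|>\beta/2\}}+e^{-\beta^2/4}\big).$$
Given $g$, we have $|\langle Sg,X\rangle|\le\|Sg\|(R+|\zeta|)$ for a standard Gaussian $\zeta$. So $\mathbb P(|\bar w^\top X|>\beta/2)\le4e^{-\ell/4}$. By Cauchy–Schwarz, Lemma 4.2 and (16),
$$\|\mathbb E_{g,b}[\phi\,\chi_{\bar w,b}]-D\|_{L^2(p)}^2\le2\varepsilon+C\gamma^2\|f\|_{L^4}^2e^{-\ell/4}\le C\varepsilon.$$

Put $\phi_j=\phi(g_j,b_j)$, again shared by twins. Replacing the expectation by the average over the $m/2$ independent pairs introduces mean squared error at most $C\gamma^2\|\phi\|_{L^4}^2/m$. Since $\|\langle v,X\rangle\|_{L^2}\le(R+1)\|v\|$, we also have
$$\|\chi_{w,b}-\chi_{\bar w,b}\|_{L^2(p)}\le C(1+\|\bar w\|)\|w-\bar w\|.$$
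By (17) and Hölder's inequality, replacing $\bar w_j$ by $w_j$ introduces mean squared error at most $C\gamma^4\|\phi\|_{L^4}^2/m$. By (18), both errors are at most $C\ell^{82}h^{-3}\Theta^{-16/5}\le C\varepsilon$. Therefore
$$\mathbb E\Big\|\frac1m\sum_j\phi_j\chi_{w_j,b_j}-D\Big\|_{L^2(p)}^2\le C\varepsilon.\tag{19}$$

**Step 3: Linearized SGD.** Condition on Phase 1 and assume $\mathcal G_1$. For $u=(u_j^w,u_j^b)_{j\le m}$, let $P_u$ be the network with parameters
$$w_j+\frac{\sqrt{m\varkappa}}{a_j}u_j^w,\qquad b_j+\frac{\sqrt m}{a_j}u_j^b.$$
Phase 2 is SGD in $u$ with step size $\eta$, started at $u_0=0$, and $P_0=0$.

Let $\mathcal J_x=\partial_uP_u(x)|_{u=0}$ when $\|x\|\le\sqrt{d\ell}$, and let $\mathcal J_x=0$ otherwise. Gaussian concentration gives $\mathbb P(\|X\|>\sqrt{d\ell})\le e^{-d\ell/8}$. Differentiating (2) gives
$$\|\mathcal J_x\|^2\le\max_j\big[\varkappa(1+2\|w_j\|\sqrt{d\ell})^2+4\|w_j\|^2\big]\le25(1+\varkappa d)\gamma^2\ell^2\le\frac\varepsilon{2\eta}.\tag{20}$$

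Using the Phase-2 examples, define $v_0=0$ and $v_{t+1}=v_t-\eta\mathcal J_{X_t}^\top(\mathcal J_{X_t}v_t-Y_t)$. Let $\mathcal E(v)=\frac12\mathbb E\|\mathcal J_Xv-D(X)\|^2$, and let $u^*_j=(0,\phi_j/\sqrt m)$. The stochastic gradient has mean $\nabla\mathcal E(v_t)$. By (20), its second moment is at most $(\varepsilon/\eta)(\mathcal E(v_t)+R^2/2)$. Convexity gives
$$\mathbb E\|v_{t+1}-u^*\|^2\le\mathbb E\|v_t-u^*\|^2-2\eta\,\mathbb E[\mathcal E(v_t)-\mathcal E(u^*)]+\eta\varepsilon\big(\mathbb E\mathcal E(v_t)+R^2/2\big).$$
Summing over $t$, the average iterate $\bar v$ satisfies
$$\mathbb E\,\mathcal E(\bar v)\le\frac{\|u^*\|^2}{\eta T}+2\mathcal E(u^*)+\varepsilon R^2.$$

Now average over Phase 1. By (18), the first term has mean at most $C\beta^2\gamma^2\ell^3\Theta^{-16/5}/\varepsilon\le C\varepsilon$. For $\|x\|\le\sqrt{d\ell}$, the vector $\mathcal J_xu^*$ is the average appearing in (19). Hence
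$$\mathbb E[\mathbf 1_{\mathcal G_1}\mathcal E(\bar v)]\le C\varepsilon.\tag{21}$$

**Step 4: The nonlinear iterates.** Let $\mathcal G\subset\mathcal G_1$ be the event on which all $T$ training inputs also have norm at most $\sqrt{d\ell}$. By (16), $\mathbb P(\mathcal G^c)\le C\varepsilon$. On $\mathcal G_1$, the numbers
$$T,\quad R,\quad1/\varepsilon,\quad\sqrt m,\quad1+\sqrt{d\ell},\quad2+\max_j\|w_j\|,\quad\sup_x\|\mathcal J_x\|$$
are all at most $\mathsf K=Cdm$, with $C$ independent of $C_2$. By (20), each linear update is a nonexpansive affine map. Since $\eta\le1$, this gives $\|v_t\|\le\mathsf K^3$.

Suppose $\|u\|\le2\mathsf K^3$ and $\|x\|\le\sqrt{d\ell}$. Each weight has then moved by at most $2\mathsf K^4/A\le1$. The second derivative of $w\sigma(w^\top x+b)$ in $(w,b)$ has norm at most $C(1+\|w\|)(1+\|x\|)^2$. Consequently,
$$\|\partial_u^2P_u(x)\|\le\frac{C\mathsf K^3}A,\qquad\|\partial_uP_u(x)-\mathcal J_x\|\le\frac{C\mathsf K^6}A,\qquad\|P_u(x)-\mathcal J_xu\|\le\frac{C\mathsf K^9}A.$$
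The nonlinear and linear updates from such a point differ by at most $C\mathsf K^{10}/A$.

For large $C_2$, induction and nonexpansiveness give $\|u_t-v_t\|\le Ct\mathsf K^{10}/A\le1$ for all $t\le T$ on $\mathcal G$. It follows that $\|P_{\bar u}(x)-\mathcal J_x\bar v\|\le C\mathsf K^{12}/A\le\varepsilon$ for $\|x\|\le\sqrt{d\ell}$. For all other $x$ we have $\|P_{\bar u}(x)\|\le A\mathsf K$. Thus, on $\mathcal G$,
$$J_h^\mu(P_{\bar u})\le2\mathcal E(\bar v)+\varepsilon^2+A^2\mathsf K^2e^{-d\ell/8}.$$
By (16) and (21), $\mathbb E[\mathbf 1_{\mathcal G}J_h^\mu(P_{\bar u})]\le C\varepsilon$.

Clipping cannot increase the risk, and it bounds the risk by $2R^2$ on $\mathcal G^c$. This proves the first claim. The second follows from $F_h\le2J_h+\mathbb E\|D_h(X)-\Pi(X)\|^2$, Lemma 4.1 and Proposition 3.1. The counts follow from the definitions of $m$ and $T$. ∎

### A.5 Proof of Proposition 4.4

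Let $E$ be the plane of the circle. The denoiser takes values in $E$, depends only on $x_E$, and is the same function for every $d$. It is bounded. It is also nonconstant, because its Jacobian is the posterior covariance divided by $h$. Both parts use the identity
$$\mathbb E\,\sigma(s+v\zeta)=\sigma\big(s/\sqrt{1+2v^2}\big),\qquad\zeta\sim\mathcal N(0,1).\tag{22}$$

*(a)* In [1], $P_q(x)=\int aw\sigma(w^\top x+b)\,dq$ with $|a|=A$. The initial law $\pi$ has $w\sim\mathcal N(0,\sigma_0^2I_d)$ and $P_\pi=0$. The only property of the flow that we need is the energy inequality of [1, Appendix A.3]:
$$J_h(P_{q_s})+\lambda(s)\operatorname{KL}(q_s\|\pi)\le J_h(0).$$

Since $\mathbb EY=0$, identity (22) and $|\sigma'|\le2/\sqrt\pi$ give
$$A\,\big|\mathbb E[\langle Y,w\rangle\sigma(w^\top X+b)]\big|\le\frac{A(w_1^2+w_2^2)}{2\sqrt h\,\|w\|}=\kappa\,\psi(w/\sigma_0),\qquad\psi(g)=\frac{\sqrt d\,(g_1^2+g_2^2)}{8\|g\|}.$$
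If $\|g\|\ge\sqrt d/2$, then $\psi\le(g_1^2+g_2^2)/4$. Otherwise $\psi\le d/16$, and for standard Gaussian $g$ this case has probability at most $(e^{3/4}/4)^{d/2}\le e^{-d/4}$. Hence $\mathbb E_\pi e^\psi\le3$.

Write $\operatorname{KL}=\operatorname{KL}(q_s\|\pi)$. The entropy variational inequality gives $\mathbb E_{q_s}\psi\le\operatorname{KL}+2$. Therefore
$$\lambda(s)\operatorname{KL}\le J_h(0)-J_h(P_{q_s})\le\mathbb E\langle P_{q_s}(X),Y\rangle\le\kappa(\operatorname{KL}+2).$$
In the stated time range, $\lambda(s)\ge2\kappa$. So $\operatorname{KL}\le2$, and the claim follows.

*(b)* Let $\Delta_q>0$ be the $L^2(p_h)$ distance from $D_h$ to the vector polynomials in $x_E$ of degree less than $q$. It does not depend on $d$. By (22),
$$\mathbb E[\sigma(w^\top X+b)\mid X_E]=\sigma\bigg(\frac{w_E^\top X_E+b}{\sqrt{1+2h\|w_{E^\perp}\|^2}}\bigg).$$
Under the hypothesis on the weights, the coefficient of $X_E$ has norm at most $d^{-1/4}/\sqrt h$. All derivatives of $\sigma$ are bounded. By Taylor's formula, $\mathbb E[P(X)\mid X_E]$ is therefore within $C_{q,h}d^{-q/4}\frac1m\sum_j|a_j|\|w_j\|$ of such a polynomial in $L^2$.

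Take $\varepsilon_q=\Delta_q^2/8$. Then $J_h(P)\le\varepsilon_q$ places this conditional expectation within $\Delta_q/2$ of $D_h$. The triangle inequality completes the proof. ∎

### A.6 Proof of Theorem 4.5

Write $p,D$ and $\hat p,\widehat D$ for the noisy densities and denoisers of $p_0$ and $\widehat\mu$. Let $\varphi_y$ be the density of $\mathcal N(\alpha y,hI_d)$, and let $\mathcal A$ be the event in Lemma 4.1. Since $h^{1-k/2}\ge h^{k/2}\ge1/n$, bounded errors on $\mathcal A^c$ contribute at most $Ch^{1-k/2}/n$. We first prove
$$\mathbb E\int\|\widehat D-D\|^2(p+\hat p)\le Ch^{1-k/2}/n.\tag{23}$$

*Moment bounds.* By (5) and conditional Jensen, every law $\mu$ on $\mathcal M$ satisfies
$$\|Y-\Pi(X)\|_{L^8}+\|D_h^\mu(X)-\Pi(X)\|_{L^8}\le C\sqrt h.\tag{24}$$

For $X_0\sim p_0$, put $\mathsf r=\varphi_{X_0}(X)/p(X)$. Restrict the integral defining $p$ to $B(X_0,\sqrt h)$, and apply Jensen's inequality to the exponential. This gives $\mathsf r\le Ch^{-k/2}e^{\langle Z,v(X_0)\rangle}$ with $\|v(X_0)\|\le1$. Hence $\|\mathsf r\|_{L^2}\le Ch^{-k/2}$.

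Next, partition $\mathcal M$ into the Voronoi cells of a $\sqrt h$-net. On $\mathcal A$, (1) and (3) show that the $p_0$-mass of each cell is at most $C$ times its $\widehat\mu$-mass. For $y,y'$ in one cell, $\int\varphi_y^2/\varphi_{y'}=e^{\alpha^2\|y-y'\|^2/h}\le e^4$. Joint convexity of $(a,b)\mapsto a^2/b$ gives
$$\int p^2/\hat p\le C\qquad\text{on }\mathcal A.\tag{25}$$
By (24), (25) and Cauchy–Schwarz, $\int\|\widehat D-D\|^4p\le Ch^2$ on $\mathcal A$.

*The region $\hat p\ge p/2$.* The function $\hat p\,(\widehat D-D)$ is the sample average of the centered terms $(\alpha y-D)\varphi_y$. This region therefore contributes to (23) at most
$$6\,\mathbb E\int\frac{\|\hat p\,(\widehat D-D)\|^2}p=\frac6n\,\mathbb E\big[\|Y-D(X)\|^2\mathsf r\big]\le\frac{Ch^{1-k/2}}n.$$

*The region $\hat p<p/2$.* For independent nonnegative variables, [23] gives $\mathbb P(\sum_i(\mathbb EV_i-V_i)\ge s)\le\exp(-s^2/(2\sum_i\mathbb EV_i^2))$. Put $\bar{\mathsf r}(x)=\mathbb E[\mathsf r\mid X=x]=\mathbb E\varphi_{X_0}(x)^2/p(x)^2$. Then
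$$\mathbb P\big(\hat p(x)<p(x)/2\big)\le e^{-n/(8\bar{\mathsf r}(x))}\le64\,\bar{\mathsf r}(x)^2/n^2.$$
The expected $p$-mass of the region is thus at most $Ch^{-k}/n^2$. Cauchy–Schwarz and the fourth-moment bound give a contribution of at most $Ch^{1-k/2}/n$. This proves (23).

*Optimization error.* On $\mathcal A$, clipping and (25) give $\|\widehat P-\widehat D\|_{L^2(p)}^2\le C\|\widehat P-\widehat D\|_{L^2(\hat p)}$. By Theorem 4.3, applied conditionally on the data, the right side has mean at most $C\sqrt\varepsilon\le Cn^{-2}$. Together with (23), this proves the bound on $J_h$. Proposition 3.1 then gives the bound on $F_h$. ∎

### A.7 Proof of Theorem 4.6

Set $h=h_N\asymp n^{-2/(k+2)}$, so that $h^{1-k/2}/n\asymp h^2$, and keep the notation of A.6. The claim is trivial for bounded $n$. We may therefore assume $nh^{k/2}\ge C_3\log n$. On $\mathcal A$, the law $\widehat\mu$ is then admissible at every level $h_j$.

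*Discretization.* Condition on the data and the trained networks. Let $\xi(t)=tX_0+B_t$, where $X_0\sim\widehat\mu$ and $B$ is an independent Brownian motion. In its own filtration, $\xi$ has unit diffusion coefficient and drift $\mathsf m_t=\mathbb E[X_0\mid\xi(t)]$, which is a martingale bounded by $R$ [22]. The variable $x=\xi(t_j)/\sqrt{t_j(1+t_j)}$ has density $p_{h_j}^{\widehat\mu}$, and $\mathsf m_{t_j}=D_{h_j}^{\widehat\mu}(x)/\sqrt{1-h_j}$.

Scheme (4) uses a frozen learned drift on each interval, with drift zero on the first. All drifts are bounded, so Girsanov's theorem applies. Using orthogonality of martingale increments and $1-h_j\ge1/(2n^2)$, it gives
$$\operatorname{KL}\big(\hat p\,\|\operatorname{Law}(x_N)\big)\le\frac{R^2}{n^2}+2\sum_{j=1}^{N-1}J_{h_j}^{\widehat\mu}(\widehat P_j).$$
Since $N\le n^3$, Theorem 4.3 bounds the mean of the right side on $\mathcal A$ by $Cn^{-2}$. The map $\widehat P_N$ is bounded by $R$. Pinsker's inequality and maximal coupling therefore give
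$$\mathbb E\,W_2^2\big(p_{\rm gen},(\widehat P_N)_\#\hat p\big)\le C/n.$$

*Terminal denoising.* Decompose $\widehat P_N-\Pi=(\widehat P_N-\widehat D)+(\widehat D-D)+(D-\Pi)$. Theorem 4.3, (23), Proposition 3.1 and $\mathbb E\hat p=p$ give
$$\mathbb E\,W_2^2\big((\widehat P_N)_\#\hat p,\ \Pi_\#\hat p\big)\le\mathbb E\|\widehat P_N-\Pi\|_{L^2(\hat p)}^2\le Ch^2.$$

*Comparison with diffusion on $\mathcal M$.* Consider the Itô equation
$$dU_t=\mathsf T_{U_t}\,dB_t+\tfrac12(\mathcal H+\nabla_{\mathcal M}\log p_0)(U_t)\,dt,\qquad U_0=X_0\sim\widehat\mu.$$
Its solution stays on $\mathcal M$ and has generator $\frac12\mathsf L$, where $\mathsf L=\Delta_{\mathcal M}+\nabla_{\mathcal M}\log p_0\cdot\nabla_{\mathcal M}$ [24, Chapter 3]. The drift is bounded, so $\mathbb E\|U_t-X_0\|^2\le Ct$ for $t\le1$. By A.1,
$$\|\mathsf T_y-\mathsf T_{y'}\|_F^2=\mathbb E\|(\mathsf T_y-\mathsf T_{y'})Z\|^2\le C\|y-y'\|^2.$$
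The Itô isometry now gives $\mathbb E\|U_h-X_0-\mathsf T_{X_0}B_h\|^2\le Ch^2$. Let $\mu_h$ be the law of $U_h$. Taking $\sqrt hZ=B_h$ in (6) yields $W_2^2(\Pi_\#\hat p,\mu_h)\le Ch^2$.

*Statistical error.* We use the semigroup smoothing argument of [25]. Suppose first that $\mathcal M$ is connected. Let $(\Lambda_j,\phi_j)_{j\ge1}$ be the nonzero eigenpairs of $-\mathsf L$, orthonormal in $L^2(p_0)$. By the min–max principle, $\Lambda_j\ge(p_{\min}/p_{\max})c_Wj^{2/k}$. The density of $\mu_h$ relative to $p_0$ is
$$1+\sum_je^{-h\Lambda_j/2}\,\widehat\mu(\phi_j)\,\phi_j,\qquad\text{where}\qquad\mathbb E\,\widehat\mu(\phi_j)^2=1/n.$$
On a connected manifold, $W_2(\mu,p_0)\le2\|\mu-p_0\|_{\dot H^{-1}(p_0)}$ [26, Theorem 1]. Hence
$$\mathbb E\,W_2^2(\mu_h,p_0)\le\frac4n\sum_j\frac{e^{-h\Lambda_j}}{\Lambda_j}\le\frac Cn\begin{cases}h^{1-k/2},&k\ge3,\\ \log(1/h),&k=2,\\ 1,&k=1.\end{cases}\tag{26}$$
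The triangle inequality proves the connected case.

In general, each component $\mathcal M_l$ has $p_0$-mass at least $c$, so there are at most $C$ components. Condition on their sample counts $n_l$, and put $\tilde p_0=\sum_l(n_l/n)\,p_0(\cdot\mid\mathcal M_l)$. Apply the argument above on each occupied component. By convexity of $W_2^2$, the bound (26) holds with $\tilde p_0$ in place of $p_0$. The additional term is $\mathbb EW_2^2(\tilde p_0,p_0)\le4R^2\,\mathbb E\operatorname{TV}(\tilde p_0,p_0)\le Cn^{-1/2}$.

*Cost.* Each network has width $m\le Ch^{-k-6}n^{30}\le Cn^{35}$ and is trained in $O(dm^2)$ operations. There are at most $n^3$ networks, and sampling evaluates each of them once. ∎
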